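# On the Saturation of Manhattan and Euclidean Non-negative Matrix Factorization on Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Tao bounded the approximation errors of Manhattan non-negative matrix factorization (MahNMF) and Euclidean NMF by quantization distortion. With $r$ bases and intrinsic dimensionality $d$, that method gives the rates $r^{-1/d}$ and $r^{-2/d}$. We study how far these rates can be improved when every feature is a non-negative $C^s$ function, $s\ge4$, of $d$ uniform latent variables, and the number of features is unrestricted. For $d\ge9$, the worst-case exponent of MahNMF lies between $(3+\frac6{d-3})/d$ and $(3+\frac9{d-3})/d$, and that of NMF lies between $(5+\frac{12}{d-3})/d$ and $(5+\frac{12}{d-4})/d$. For the largest entrywise error, the exponent is exactly $2/(d-3)$. None of these numbers depends on $s$. The lower bounds use quadratic features, which an unconstrained factorization of bounded rank reconstructs exactly. For $s=4$ and $2\le d\le9$, the exponent of MahNMF is exactly $4/d$.**

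***Index Terms*—Manhattan distance, non-negative matrix factorization, approximation error, smooth manifold, saturation.**

## I. INTRODUCTION

HIGH-DIMENSIONAL observations often vary smoothly with a few hidden parameters, such as pose or illumination. Low-rank models benefit from this smoothness. If there are $d$ parameters and the features have $s$ bounded derivatives, piecewise Taylor expansion gives a rank-$r$ approximation with error $\mathcal O(r^{-s/d})$. Every additional derivative improves the rate.

Non-negative matrix factorization (NMF) [1] requires both the bases and the representations to be non-negative. MahNMF [2] measures its error in the Manhattan distance, in order to tolerate heavy-tailed noise. Recent complexity results and algorithms for this model can be found in [3].

Liu and Tao [4] separated the expected reconstruction error of MahNMF into an estimation error and an approximation error. They bounded the latter by $\mathcal O(r^{-1/m})$ in ambient dimensionality $m$, and by $\mathcal O(r^{-2/m})$ for NMF, using the theory of vector quantization [5]. On a $d$-dimensional manifold, the same reasoning applies with $d$ in place of $m$. Their argument for optimality restricts every representation to a single basis vector. For general non-negative representations, two questions remain:

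1) How much faster than quantization can MahNMF and NMF converge on a smooth manifold?
2) Does the rate keep improving with the smoothness?

Classical approximation theory gives a partial answer. Multilinear interpolation has non-negative factors and error $\mathcal O(r^{-2/d})$, and second order is the familiar barrier for positive linear operators [6]. This is not a lower bound for NMF, whose coefficients depend nonlinearly on the data. Indeed, the construction of Ben-Tal and Nemirovski [7] gives exponential convergence for the slack matrix of a disk. In the other direction, Braun et al. [8] and Fawzi [9] proved that semidefinite cones are hard to approximate by projections of polyhedra. Those bounds concern growing dimension, whereas here $d$ is fixed and the error tends to zero.

We answer the second question negatively for every $d\ge2$, and answer the first as shown in Table I. Gaps of order $d^{-2}$ and $d^{-3}$ remain in the first two rows. We prove that our construction is optimal in those rows among factorizations whose entrywise error has the optimal order.

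**TABLE I.** Exponents $a$ in the worst-case error $r^{-a+o(1)}$, for $d\ge9$ and $s\ge4$

| Error | Quantization | Attainable | Cannot be exceeded |
|---|---|---|---|
| Manhattan | $\frac1d$ | $\frac1d\left(3+\frac6{d-3}\right)$ | $\frac1d\left(3+\frac9{d-3}\right)$ |
| Squared Euclidean | $\frac2d$ | $\frac1d\left(5+\frac{12}{d-3}\right)$ | $\frac1d\left(5+\frac{12}{d-4}\right)$ |
| Largest entry | $\frac1d$ | $\frac2{d-3}$ | $\frac2{d-3}$ |

The upper bound starts from the Fefferman–Phong decomposition [10], [11]. It uses a periodization related to the folding in [7], shares rank-one terms between distant regions as in [12], [13], and organizes the sharing like a butterfly algorithm [14]. The lower bound is a hyperplane separation argument [15]. Its main ingredient is a one-sided incidence inequality. We derive this from the planar high–low method [16], [17], using a conditioning scheme familiar from communication complexity [18].

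Section II defines the problem. Sections III and IV state the upper and lower bounds, Section V proves them, and Section VI concludes.

## II. PROBLEM SETUP

### A. Notation

Throughout, $d\ge2$ is fixed, $n=d-1$, and $p\in\{1,2,\infty\}$. We write $u=(u',u_d)\in\mathbb R^n\times\mathbb R$. The set of non-negative linear combinations of a family $\mathcal A$ is $\operatorname{cone}\mathcal A$. The $C^s$ norm is the largest supremum norm of a partial derivative of order at most $s$. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

### B. Approximation Error on a Smooth Manifold

*Definition 1:* The class $\mathcal F_p(d,s)$ consists of all maps $F:[-1,2]^d\to\mathbb R_+^m$, with $m$ arbitrary, such that
$$\big\|(\|F_j\|_{C^s})_{j\le m}\big\|_p\le1 .$$
An observation is $x=F(u)$, where $u$ is uniform on $[0,1]^d$.

*Definition 2:* The worst-case approximation error is
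$$\mathcal E_p(r)=\sup_{F\in\mathcal F_p(d,s)}\ \inf_{W\in\mathbb R_+^{m\times r}}\Big\|\min_{h\in\mathbb R_+^r}\|F(u)-Wh\|_p\Big\|_{L_p([0,1]^d)} .$$

Thus $\mathcal E_1(r)$ is the worst value of the MahNMF approximation error $R(W_r)$ of [4] over a class with $\|x\|_1\le1$. The corresponding quantity for NMF is $\mathcal E_2(r)^2$.

## III. APPROXIMATION ERROR UPPER BOUND

The representations can be chosen before seeing the features.

*Theorem 1:* Let $\gamma=\max\{2,(d-3)/3\}$. There are bounded measurable functions $h_1,\dots,h_r\ge0$ on $[0,1]^d$ with the following property. For every $\varphi\ge0$ on $[-1,2]^d$ with $\|\varphi\|_{C^4}\le1$, some $g\in\operatorname{cone}\{h_k\}$ satisfies
$$\|\varphi-g\|_{L_p([0,1]^d)}\le r^{-\frac1d\left(2+\frac2\gamma+\frac1p\right)+o(1)},\qquad p=1,2,\infty .$$
The $o(1)$ term is independent of $\varphi$. Consequently, $\mathcal E_p(r)$ obeys the same bound for every $s\ge4$.

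For the last assertion, apply the first to each normalized feature and use its coefficients to form the corresponding row of $W$.

The difficulty comes from hypersurfaces on which a feature vanishes. A small cell crossed by such a hypersurface needs functions adapted to its normal direction. We let one $h_k$ serve many cells, each with a different normal. The cells are placed near a paraboloid, so that when one of them is needed, the others lie where the feature is large enough to absorb the unwanted contribution.

## IV. APPROXIMATION ERROR LOWER BOUNDS

Let
$$Q(u,t)=u_d-t_d-u'\cdot t',\qquad t\in\mathcal T=[0,1]^n\times[-d,2].$$
Let $t^{(1)},\dots,t^{(m)}$ be the centers of the cubes of side $r^{-10}$ that tile $\mathcal T$. Our example has the features $Q(u,t^{(j)})^2$. Their span has dimension at most $\binom{d+2}2$, and after multiplication by $cm^{-1/p}$ they define a member of $\mathcal F_p(d,s)$ for every $s$.

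For $W\in\mathbb R_+^{m\times r}$ and bounded measurable $h:[0,1]^d\to\mathbb R_+^r$, put
$$e(u,j)=(Wh(u))_j-Q(u,t^{(j)})^2 .$$
Norms of $e$ refer to the uniform distribution of $(u,j)$. By uniform continuity, nearly optimal representations can be chosen piecewise constant. Hence a lower bound on $\|e\|_p$ for all $W,h$ also holds for $\mathcal E_p(r)$, up to a constant.

*Theorem 2:* Let $\kappa=\max\{d-3,(d-1)/2\}$. For large $r$ and all $W,h$,
$$\|e\|_p\ge c\,(r\ln r)^{-(2+1/p)/\kappa}.$$

For the Euclidean distance, the rank of the error gives additional information.

*Theorem 3:* If $d\ge5$, then for all $W,h$,
$$\|e\|_2^2\ge r^{-\frac1d\left(5+\frac{12}{d-4}\right)-o(1)}.$$

Any further improvement of Theorem 1 must give up entrywise accuracy.

*Theorem 4:* Let $d\ge9$. If a sequence of factorizations satisfies $\|e\|_\infty\le r^{-2/(d-3)+o(1)}$, then
$$\|e\|_p\ge r^{-\frac2{d-3}-\frac1{pd}-o(1)},\qquad p=1,2 .$$

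These are the exponents of Theorem 1. Two cases are settled without an extra assumption on the factorization.

*Corollary 1:*

1) If $d\ge9$ and $s\ge4$, then $\mathcal E_\infty(r)=r^{-2/(d-3)+o(1)}$.
2) If $2\le d\le9$ and $s=4$, then $\mathcal E_1(r)=r^{-4/d+o(1)}$.

For $C^4$ features, non-negativity therefore leaves the Manhattan exponent $4/d$ of Taylor approximation intact when $d\le9$. By Theorem 2, it strictly lowers that exponent when $d\ge13$.

## V. PROOFS

### A. Auxiliary Results

We use the following theorem of Fefferman and Phong [10], in the form given in [11].

*Theorem 5:* If $\varphi\ge0$ on $\mathbb R^d$ and $\|\varphi\|_{C^4}\le1$, then $\varphi$ is a sum of at most $C$ squares of functions whose $C^{1,1}$ norms are at most $C$.

*Lemma 1:* If $|f_i|\le f_0$ for $1\le i\le k$ and $\sum_{i\ge1}|c_i|\le c_0$, then $c_0f_0+\sum_{i\ge1}c_if_i\in\operatorname{cone}\{f_0\pm f_i\}$.

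*Proof.* Subtract $\sum_{i\ge1}|c_i|(f_0+\operatorname{sign}(c_i)f_i)$. What remains is a non-negative multiple of $f_0$, which is the average of $f_0+f_1$ and $f_0-f_1$. ■

*Lemma 2:* For $\psi\in L_2(\mathbb R)$ and compactly supported $f,g\in L_2(\mathbb R^d)$,
$$\Big|\iint f(u)g(t)\psi(Q(u,t))\,du\,dt\Big|\le\sup_{\xi\ne0}\frac{|\hat\psi(\xi)|}{|\xi|^{n/2}}\,\|f\|_2\|g\|_2 .$$

*Proof.* Take Fourier transforms in $u_d$ and $t_d$. At frequency $\xi$, the remaining kernel is $\hat\psi(\xi)\exp(-2\pi\mathrm i\,\xi\,u'\cdot t')$. Its operator norm is $|\hat\psi(\xi)||\xi|^{-n/2}$ by Plancherel's theorem. Apply the Cauchy–Schwarz inequality in $\xi$. ■

For a large integer $b$, define the integers
$$B=b^3,\qquad D=B^\gamma,\qquad\Gamma=D/B^2,$$
and the digit set $\mathcal D=\{0,\dots,B-1\}^n$. The next lemma is proved in the Appendix.

*Lemma 3:* There is a function $\omega$ on $\mathcal D$, with $0\le\omega(a)-|a|^2/2\le1$, such that the following holds. For every $\eta\in[-2B,2B]^n$ and every interval of length $1/\Gamma$, at most $b^{o(1)}B^2D^2$ digits $a$ have $\omega(a)-\eta\cdot a$ in that interval.

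### B. Proof of Theorem 1

Fix a large integer $J_*$, put $N=D^{J_*}$, and let $b\to\infty$. In this subsection, constants in $\mathcal O(\cdot)$ may depend on $J_*$, but the exponent in $b^{\mathcal O(1)}$ depends only on $d$. We construct $b^{\mathcal O(1)}N^d$ non-negative functions, called *atoms*, that achieve the error
$$b^{\mathcal O(1)}N^{-2-2/\gamma-1/p}.\tag{1}$$
Since $b=N^{1/(3\gamma J_*)}$ and $J_*$ is arbitrary, this proves the theorem.

*1) Rescaling.* Extend $\varphi|_{[0,1]^d}$ to $\mathbb R^d$ using a smooth non-negative cutoff, and set $\tilde\varphi(z)=cN^4\varphi((z+\frac12\mathbf 1)/N)$. Its fourth derivatives are bounded. By Theorem 5, it is a sum of at most $C$ squares $q^2$, where $|\nabla q|\le N$ and $\nabla q$ is 1-Lipschitz.

The domain consists of unit *cells* centered at $z\in\{0,\dots,N-1\}^d$. The local coordinate in a cell is $y\in[-\frac12,\frac12]^d$.

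Fix one of the functions $q$, and write $\lambda_z=\|\nabla q(z)\|_\infty$. Call a cell *critical* if $|q(z)|\le K_0\lambda_z$, where the integer $K_0=K_0(d)$ is chosen in step 5. Call it a *source* if, in addition, $\lambda_z\ge D^5$. For a source, define $J\ge1$ by
$$D^{J+4}\le\lambda_z<D^{J+5}.$$
After a signed permutation of the coordinates, the affine Taylor polynomial of $q$ at $z$ is $\lambda_zL$, where
$$L(y)=y_d-v\cdot y'+\tau,\qquad v\in[0,1]^n,\quad|\tau|\le K_0 .$$
The permutation and $J$ form the *type* of the source. There are $\mathcal O(1)$ types, and we build atoms for each.

For a string $\beta\in\mathcal D^J$, put $v_j(\beta)=\sum_{i\le j}B^{-i}\beta_i$. Assign to the source a string $\alpha$ of base-$B$ digits of $v$, so that $v-v_j(\alpha)\in[0,B^{-j}]^n$ for $0\le j\le J$.

*2) Decomposition in one cell.* Let $K=4K_0+50d$ and $P_j=KB^{-j}$. On the strip $[-\frac12,\frac12]^n\times\mathbb R$, define the shear $(S_wf)(y)=f(y',y_d-w\cdot y')$.

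*Lemma 4:* There is a family $\mathcal L$ of $b^{\mathcal O(1)}$ bounded non-negative functions on the strip, independent of $q$, such that each source has functions $\Psi_0,\dots,\Psi_J$ with the following properties.

(a) $\Psi_0=L^2+P_J^2$ on $[-\frac12,\frac12]^d$.

(b) Let $1\le j\le J$, and let $f$ be $\Psi_{j-1}-\Psi_j$, or $2P_j^2-\Psi_j$, or (when $j=J$) $\Psi_J$. Then $S_{B^{-j}k-v_{j-1}(\alpha)}f\in\operatorname{cone}\mathcal L$ for every $k\in\mathbb Z^n$ with $\|k\|_\infty<B$.

*Proof.* Put $\tau_j=B^{-j}\lfloor B^j\tau\rfloor$ and $L_j=y_d-v_j(\alpha)\cdot y'+\tau_j$. Let $m_j(y)$ be the multiple of $P_j$ nearest to $L_j(y)$. Call $y$ *$j$-inner* if $|L_j-m_j|\le P_j/4$, and define
$$\Psi_j=P_J^2+\begin{cases}(L-m_j)^2&\text{at $j$-inner points},\\ P_j^2/64&\text{elsewhere}.\end{cases}$$
On the cell, $|L_0|\le K_0+2\le P_0/4$, which gives (a).

For (b), write $P=P_j$ and $L=L_j+PE$. The function $E$ is affine in $y'$, and the absolute values of its coefficients sum to at most $d/K\le1/50$. Expanding the squares gives $f=f_0+f_1E+f_2E^2$. We claim that
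$$|f_1|,|f_2|\le22f_0 .\tag{2}$$
For $\Psi_J$ and $2P^2-\Psi_j$, we have $f_0\ge15P^2/16$ and $|f_1|,|f_2|\le P^2$. For $\Psi_{j-1}-\Psi_j$, put $Y=|L_j-m_{j-1}|$ and note that $m_{j-1}$ is a multiple of $P$. There are four cases.

- If $y$ is inner at both levels and $m_{j-1}=m_j$, then $f_0=f_1=f_2=0$.
- If it is inner at both levels and $m_{j-1}\ne m_j$, then $Y\ge3P/4$. Hence $f_0\ge8Y^2/9$, $|f_1|\le32Y^2/9$ and $f_2=0$.
- If it is $(j-1)$-inner only, then $Y>P/4$. Hence $f_0\ge3Y^2/4$, $|f_1|\le8Y^2$ and $|f_2|\le16Y^2$.
- If it is not $(j-1)$-inner, then $f_0\ge(B^2/64-1/16)P^2\ge P^2$ and $|f_1|,|f_2|\le P^2$.

This proves (2). Since $1/50+1/50^2<1/22$, Lemma 1 puts $f$ in the cone of the non-negative functions $f_0\pm f_i\,(y')^\mu/22$, where $i=1,2$ and $|\mu|\le2$. After the shear in (b), these depend only on $j,J,\alpha_j,k$ and $\tau_j\bmod P_{j-1}$. There are $b^{\mathcal O(1)}$ possibilities. ■

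*3) Sharing atoms between cells.* Put
$$\ell_i=D^{J+2-i},\qquad g_i=\Gamma\ell_i=\ell_{i-1}/B^2,\qquad T_i=B^ig_i .$$
The ratio $T_i/T_{i+1}=B\Gamma$ is an integer. For a *root* $o\in\mathbb Z^d$ and $\beta\in\mathcal D^J$, define
$$\zeta_i=\{o'/T_i\}+\sum_{l>i}\frac{T_l}{T_i}\beta_l\in[0,2)^n,$$
$$X(o,\beta)=\Big(o'+\sum_iT_i\beta_i,\ \ o_d+\sum_i\big\lfloor g_i(\beta_i\cdot\zeta_i+\omega(\beta_i))\big\rfloor\Big),$$
where braces denote fractional parts. For fixed $\beta$, this is a bijection of $\mathbb Z^d$. We need two observations about $u=X(o,\beta)$.

(O1) Given $u$, there are at most $2^n$ possibilities for $\zeta_j$. Indeed, $\zeta_j\equiv u'/T_j$ modulo $\mathbb Z^n$.

(O2) The data $u,\beta_1,\dots,\beta_j,\zeta_j$ determine the point obtained by replacing the first $j$ digits of $\beta$ by any given digits.

To see (O2), note that these data determine $o'+\sum_{l>j}T_l\beta_l$. Subtracting $T_j\zeta_j$ gives $T_j\lfloor o'/T_j\rfloor$, and hence $\lfloor o'/T_i\rfloor$ for all $i\le j$. Thus the first $j$ summands of the last coordinate are known for both strings. The other summands do not change.

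Let $A=4d$. A *level-$j$ bundle* is a family of cells $X(o,\beta)$ in which $o,\beta_{j+1},\dots,\beta_J$ are fixed and each of $\beta_1,\dots,\beta_j$ ranges over one residue class modulo $A$. A bundle has diameter $\mathcal O(\ell_0)=\mathcal O(N)$. Applying (O1) and (O2) to its member with the smallest digits shows that only $\mathcal O(N^d)$ bundles meet the domain.

For each such bundle and each $f\in\mathcal L$, take as an atom the sum, over its members, of $S_{v_j(\beta)}f$ placed on the cell $X(o,\beta)$. Parts outside the domain are discarded. Also take the atoms $1\pm y^\mu$, $|\mu|\le3$, on each single cell. This gives $b^{\mathcal O(1)}N^d$ atoms, independent of $\varphi$.

Consider a source $z$, and choose $o$ with $X(o,\alpha)=z$. Let $\mathcal B_j$ be the set of strings congruent to $\alpha$ modulo $A$ in the first $j$ positions and equal to $\alpha$ afterwards. For a set $\mathcal B$ of strings, let $[\mathcal B,f]$ be the sum over $\beta\in\mathcal B$ of $S_{v_J(\beta)-v_J(\alpha)}f$ placed on $X(o,\beta)$. Telescoping gives
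$$\begin{aligned}&[\mathcal B_J,\Psi_J]+\sum_{j=1}^J\Big([\mathcal B_{j-1},\Psi_{j-1}-\Psi_j]+[\mathcal B_j\setminus\mathcal B_{j-1},2P_j^2-\Psi_j]\Big)\\&\qquad=[\mathcal B_0,\Psi_0]+\sum_{j=1}^J[\mathcal B_j\setminus\mathcal B_{j-1},2P_j^2].\end{aligned}\tag{3}$$
Every term on the left is in the cone of the atoms. For the three kinds of terms, use Lemma 4(b) with $k=-\alpha_J$, $k=0$ and $k=\beta_j-\alpha_j$, respectively. In the last case, first split $\mathcal B_j\setminus\mathcal B_{j-1}$ into level-$(j-1)$ bundles according to $\beta_j$.

Multiply (3) by $\lambda_z^2$ and sum over the sources. We obtain a member of the cone consisting of $\lambda_z^2(L^2+P_J^2)$ on each source, plus a constant *load* $\Lambda_q(u)\ge0$ on each cell $u$.

*4) Bounding the load.*

*Lemma 5:* For large $b$, the load vanishes on critical cells, and $\Lambda_q(u)\le q(u)^2/2$ on all cells.

*Proof.* Fix a type. Let $z=X(o,\alpha)$ be a source, $\lambda=\lambda_z$, and $u=X(o,\beta)$. Put $H=u_d-z_d-v\cdot(u'-z')$. The definition of $\zeta_l$ gives
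$$\sum_lg_l\,\alpha_l\cdot\big(\zeta_l(o,\beta)-\zeta_l(o,\alpha)\big)=\sum_lT_l(\beta_l-\alpha_l)\cdot v_{l-1}(\alpha).$$
Therefore
$$H=\sum_lg_l\big[\omega(\beta_l)-\omega(\alpha_l)-\eta_l\cdot(\beta_l-\alpha_l)\big]+\mathcal O(1),\tag{4}$$
where $\eta_l=B^l(v-v_{l-1}(\alpha))-\zeta_l(o,\beta)$ satisfies $\|\eta_l-\alpha_l\|_\infty\le2$.

The $l$th term of (4) is $\mathcal O(\ell_{l-1})$, and it vanishes if $\beta_l=\alpha_l$. If the two digits are distinct and congruent modulo $A$, its bracket is at least
$$\tfrac12|\beta_l-\alpha_l|^2-2\sqrt n\,|\beta_l-\alpha_l|-1\ge2 .$$

Suppose the strings agree before position $i$. Then $|u-z|=\mathcal O(B^{i-1}\ell_{i-1})$. Since $D\ge B^2$ and $\lambda\ge D^2\ell_0$,
$$|u-z|=\mathcal O(\lambda D^{-2}B^{1-i}),\qquad|u-z|^2=\mathcal O(\lambda\ell_i/D).\tag{5}$$
Taylor's formula now gives
$$q(u)=\lambda\big(H+\mathcal O(\ell_i/D)\big).\tag{6}$$
If $\beta\in\mathcal B_J$ first differs from $\alpha$ at position $i$, it follows that
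$$q(u)\ge\lambda\ell_i,\qquad\lambda_u\le2\lambda .\tag{7}$$
In particular, $u$ is not critical.

It remains to count the contributions to one cell. Fix $j\le J$. Let $M_l$ be the maximum, over $u\in\mathbb Z^d$, of the number of pairs $(z,\beta)$ such that $X(o,\beta)=u$ and $\beta$ agrees with $\alpha$ outside positions $l,\dots,j$. Clearly $M_{j+1}\le1$. We claim that
$$M_l\le b^{o(1)}B^2D^2M_{l+1},\qquad l\le j.\tag{8}$$

Fix a point $u$ with at least one such pair, and write $\nabla q(u)=\lambda^*(-v^*,1)$. By (5), every pair satisfies
$$|v-v^*|+|\lambda/\lambda^*-1|=\mathcal O(D^{-2}B^{1-l}).$$
Hence there are $\mathcal O(1)$ possibilities for $\alpha_1,\dots,\alpha_l$. By (O1), the same holds for $\zeta_l(o,\beta)$. Fix these values, and put $\eta^*=B^l(v^*-v_{l-1}(\alpha))-\zeta_l\in[-2B,2B]^n$. Equations (4) and (6) give
$$q(u)/\lambda^*=g_l\big[\omega(\beta_l)-\omega(\alpha_l)-\eta^*\cdot(\beta_l-\alpha_l)\big]+\mathcal O(\ell_l).$$
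Thus $\omega(\beta_l)-\eta^*\cdot\beta_l$ lies in a prescribed interval of length $\mathcal O(1/\Gamma)$. Lemma 3 leaves $b^{o(1)}B^2D^2$ choices for $\beta_l$. For each choice, replacing $\beta_l$ by $\alpha_l$ leads to a single point, by (O2). At most $M_{l+1}$ pairs lead to that point, which proves (8).

Finally, consider contributions whose first and last differing positions are $i$ and $j$. By (8), there are at most $b^{o(1)}(BD)^{2(j-i+1)}$ of them. By (7), each has size
$$2\lambda^2P_j^2\le2K^2B^{-2j}D^{-2(J+2-i)}q(u)^2 .$$
Their sum is at most $b^{o(1)}D^{-2}q(u)^2$. There are only $\mathcal O(1)$ types and pairs $(i,j)$, so the lemma follows. ■

*5) Completion.* Let $Z$ be the sum of the functions from step 3 over all the squares $q^2$. On a cell $z$, let $\Pi$ be the cubic Taylor polynomial of $\tilde\varphi$, and put
$$V=\sum_{q:\ z\text{ not critical}}\big(q(z)^2-\Lambda_q(z)\big)\ \ge\ \frac12\sum_{q:\ z\text{ not critical}}q(z)^2 .$$
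Each $q$ falls into one of three cases.

- If $z$ is not critical, then $|q(z+y)^2-q(z)^2|\le Cq(z)^2/K_0+CK_0$, with $C$ independent of $K_0$.
- If $z$ is a source, then $|q(z+y)^2-\lambda_z^2(L^2+P_J^2)|=\mathcal O(\lambda_z+\lambda_z^2B^{-2J})\le b^{\mathcal O(1)}\lambda_z^{2-2/\gamma}$.
- If $z$ is critical but not a source, then $q(z+y)^2=\mathcal O(D^{10})$.

Hence, on the cell,
$$|\Pi-Z-V|\le\frac{2CV}{K_0}+\Delta_z,\qquad\Delta_z=b^{\mathcal O(1)}\Big(1+\sum_{q:\ z\text{ a source}}\lambda_z^{2-2/\gamma}\Big).$$
The absolute coefficients of a cubic polynomial sum to at most $C_1(d)$ times its supremum on the cell. Choose $K_0\ge2CC_1$. By Lemma 1, $\Pi-Z+C_1\Delta_z$ is in the cone of the single-cell atoms. Adding $Z$, we find that the function equal to $\Pi+C_1\Delta_z$ on each cell is in the cone of all atoms. It differs from $\tilde\varphi$ by $\mathcal O(\Delta_z)$.

To average this error, consider sources of one type with $\lambda\le\lambda_z<2\lambda$ on a line in the last coordinate direction. If two are at distance $k\le\lambda/2$, their $q$-values differ by at least $k\lambda/2$ and at most $4K_0\lambda$. Thus $k\le8K_0$, and such sources form a fraction $\mathcal O(1/\lambda)$ of all cells.

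Sum over dyadic $\lambda\le N$, using $2-2/\gamma\ge1$. The normalized $L_p$ norm of $\Delta$ is at most $b^{\mathcal O(1)}N^{2-2/\gamma-1/p}$. Division by $cN^4$ gives (1). ■

### C. A One-Sided Incidence Inequality

To obtain the factor $\sigma^{n/2}$ at scale $\sigma$ from Lemma 2 in high dimension, a test function must have a vanishing second moment. It then cannot detect $Q^2$. The following lemma removes this obstacle for non-negative functions. Write $\psi_\sigma(x)=\sigma^{-1}\psi(x/\sigma)$.

*Lemma 6:* There is a bounded function $\psi$, supported in $[-3,3]$ and satisfying $\int x^2\psi(x)\,dx\ge1/4$, such that
$$\iint f(u)g(t)\psi_\sigma(Q)\,du\,dt\le C\sigma^{n/2}\|f\|_2\|g\|_2$$
for all $\sigma>0$ and all bounded, compactly supported $f,g\ge0$.

*Proof.* Let $\chi_\tau$ be the uniform density on $[-\tau,\tau]$. Put $I(\tau)=\iint fg\,\chi_\tau(Q)$ and $d\mu=fg\,\chi_\sigma(Q)\,du\,dt$. Let $\delta=\varepsilon\sigma$, where $\varepsilon\le1/2$ will depend only on $d$.

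*Step 1: the plane.* Suppose $n=1$, and define
$$\rho_f(u)=\frac{f(u)}{\int g(t)\chi_{2\sigma}(Q)\,dt},\qquad\rho_g(t)=\frac{g(t)}{\int f(u)\chi_{2\sigma}(Q)\,du}.$$
Both are positive and finite $\mu$-almost everywhere. We claim that
$$\mu\{\rho_f\rho_g\le\varepsilon^2/\sigma\}\le I(\delta)+C\varepsilon I(2\sigma),\tag{9}$$
with $C$ independent of $\varepsilon$.

Let $f_j$ be the restriction of $f$ to $\{2^j\le\rho_f<2^{j+1}\}$, and define $g_k$ similarly. Then
$$\|f_j\|_2^2\le2^{j+1}a_j,\qquad\|g_k\|_2^2\le2^{k+1}a_k',$$
where $a_j=\iint f_jg\,\chi_{2\sigma}(Q)$ and $a_k'=\iint fg_k\,\chi_{2\sigma}(Q)$. Each sequence sums to at most $I(2\sigma)$.

Since $|\hat\chi_\sigma(\xi)-\hat\chi_\delta(\xi)|\le C\min\{1,\sigma|\xi|\}$, Lemma 2 gives
$$\iint f_jg_k\,(\chi_\sigma-\chi_\delta)(Q)\le C\sqrt{\sigma\,2^{j+k}a_ja_k'} .$$
Sum over $2^{j+k}\le\varepsilon^2/\sigma$, applying the Cauchy–Schwarz inequality for each value of $j+k$. The result is a geometric series bounded by $C\varepsilon I(2\sigma)$. This proves (9).

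*Step 2: one coordinate at a time.* For general $n$, first assume that $f$ and $g$ are convolutions of non-negative functions with $\chi_\delta$ in the last variable. Subscripts such as $>i$ refer to the first $n$ coordinates. For $0\le i\le n$, define
$$s_i=u_d-u_{>i}\cdot t_{>i},\qquad s_i'=t_d+u_{\le i}\cdot t_{\le i},$$
$$f^{(i)}(s)=\int f(u_{\le i},w,s+w\cdot t_{>i})\,dw,$$
$$g^{(i)}(s)=\int g(w,t_{>i},s-u_{\le i}\cdot w)\,dw .$$
These two functions depend on the parameters $u_{\le i},t_{>i}$. A bar will denote convolution in $s$ with $\chi_{2\sigma}$.

Fix $u_{<i}$ and $t_{>i}$, and observe that $Q=s_i-s_{i-1}'-u_it_i$. The image of this slice of $\mu$ in the variables $(u_i,s_i)$ and $(t_i,s'_{i-1})$ is the measure of Step 1 for the weights $f^{(i)}$ and $g^{(i-1)}$. The two denominators in that step are $\bar g^{(i)}(s_i)$ and $\bar f^{(i-1)}(s_{i-1}')$.

Apply (9), integrate over the fixed variables, and take the union over $i$. Outside a set of $\mu$-measure at most $nI(\delta)+C_0\varepsilon I(2\sigma)$, where $C_0=C_0(d)$, we have
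$$\frac{f^{(i)}(s_i)}{\bar g^{(i)}(s_i)}\cdot\frac{g^{(i-1)}(s_{i-1}')}{\bar f^{(i-1)}(s_{i-1}')}>\frac{\varepsilon^2}\sigma,\qquad1\le i\le n.\tag{10}$$
On the support of $\mu$, $|s_i-s_i'|=|Q|\le\sigma$. The smoothing assumption therefore gives
$$f^{(i)}(s_i)\le\frac1{2\delta}\int_{s_i-2\delta}^{s_i+2\delta}f^{(i)}\le\frac2\varepsilon\bar f^{(i)}(s_i'),$$
and likewise $g^{(i)}(s_i')\le(2/\varepsilon)\bar g^{(i)}(s_i)$. Multiplying the inequalities (10) yields
$$\rho_f(u)\rho_g(t)\ge c_\varepsilon\sigma^{-n},$$
where $\rho_f,\rho_g$ are now given by the formulas of Step 1 in dimension $d$.

Since $\chi_\sigma\le2\chi_{2\sigma}$, we have $\int\rho_f\,d\mu\le2\|f\|_2^2$ and $\int\rho_g\,d\mu\le2\|g\|_2^2$. Integrating $\sqrt{\rho_f\rho_g}$ over the non-exceptional set, we conclude that
$$I(\sigma)-nI(\delta)-C_0\varepsilon I(2\sigma)\le C_\varepsilon\sigma^{n/2}\|f\|_2\|g\|_2 .$$

*Step 3: the test function.* For arbitrary $f,g$, apply this inequality after smoothing, which does not increase their norms. We obtain the assertion with
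$$\psi=(\chi_1-n\chi_\varepsilon-C_0\var\!\varepsilon\,\chi_2)*\chi_\varepsilon*\chi_\varepsilon .$$
Its second moment tends to $1/3$ as $\varepsilon\to0$. Fix $\varepsilon$ small enough. ■

### D. Proofs of Theorems 2, 3 and 4

Extend the rows of $W$ as constants on the cubes of $\mathcal T$. The factorization becomes
$$G(u,t)=\sum_{k\le r}f_k(u)g_k(t),\qquad f_k,g_k\ge0,$$
on $[0,1]^d\times\mathcal T$. From now on, $e=G-Q^2$, and norms and inner products use Lebesgue measure on this set. This changes the norms of $e$ by constant factors and by $\mathcal O(r^{-10})$, which is negligible in all three theorems. We may assume $\|G\|_1\le C$, since otherwise the error is bounded below by a constant.

Under this measure, $Q$ has density at most 1, with equality on $[-1,1]$. For $\sigma\le1/3$, it follows that
$$\langle Q^2,\psi_\sigma(Q)\rangle\ge\sigma^2/4 .\tag{11}$$

*Lemma 7:* Let $0<\theta\le1$ and $\bar r=r\ln(2r/\theta)$. There is a function $0\le G_\theta\le G$, equal to $G$ wherever $G\le\theta$, with the following property. If $\sigma\le1/3$ and
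$$\sigma^{n/2}\min\{\sqrt{\bar r\theta},\ \bar r\theta\}\le c\sigma^2,\tag{12}$$
then $|\langle G_\theta-Q^2,\psi_\sigma(Q)\rangle|\ge\sigma^2/8$.

*Proof.* Discard zero terms and rescale so that $\|f_k\|_1=\|g_k\|_1\le C$. For $j\in\mathbb Z$, put
$$f_{kj}=f_k\mathbf 1\{2^j\le f_k<2^{j+1}\},\qquad g_{kj}=g_k\mathbf 1\{g_k\le2^{-j}\theta\}.$$
The function $G_\theta=\sum_{k,j}f_{kj}g_{kj}$ lies between 0 and $G$, and it equals $G$ wherever $G\le\theta$.

Each product is at most $2\theta$. Hence the numbers $\nu_{kj}=\|f_{kj}\|_2\|g_{kj}\|_2$ satisfy
$$\nu_{kj}\le C\theta,\qquad\sum_{k,j}\nu_{kj}^2\le2\theta\|G\|_1\le C\theta .$$
Also $\nu_{kj}\le C\sqrt\theta\,2^{-|j|/2}$. To see this, bound one factor by its supremum and use $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ for the other, according to the sign of $j$.

Use the last estimate for $|j|>\log_2(r/\theta)$ and the first two for the remaining $\mathcal O(\bar r)$ terms. This gives $\sum\nu_{kj}\le C\min\{\sqrt{\bar r\theta},\bar r\theta\}$. Lemma 6 and (12) now imply $\langle G_\theta,\psi_\sigma(Q)\rangle\le\sigma^2/8$. Compare this with (11). ■

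We always take $\theta\ge18\sigma^2$, so that $Q^2\le\theta/2$ on the support of $\psi_\sigma(Q)$. On that support, $G>\theta$ implies $e\ge G/2\ge Q^2$. Consequently,
$$|G_\theta-Q^2|\le|e|,\qquad0\le G-G_\theta\le4e^2/\theta .\tag{13}$$

*Proof of Theorem 2.* Take $\theta=18\sigma^2$. Condition (12) holds if either $\bar r\sigma^{d-3}$ or $\bar r\sigma^{n/2}$ is small enough. We may therefore take $\sigma=c(r\ln r)^{-1/\kappa}$. By Lemma 7, (13) and Hölder's inequality,
$$\sigma^2/8\le\langle|e|,|\psi_\sigma(Q)|\rangle\le C\sigma^{-1/p}\|e\|_p .\qquad■$$

The remaining proofs use the fact that the kernel $e$ has rank at most $r+C$.

*Lemma 8:* Let $w=r^{-1/d}$. For all $\sigma>0$,
$$|\langle e,\psi_\sigma(Q)\rangle|\le Cw^{-1/2}\|e\|_2 .$$

*Proof.* The Fourier transform of $\psi_\sigma$ is bounded by $C$. Split it at frequency $1/w$. The low-frequency kernel has $L_2$ norm at most $Cw^{-1/2}$. By Lemma 2, the high-frequency kernel has operator norm at most $Cw^{n/2}$. The trace norm of $e$ is at most $C\sqrt r\|e\|_2$, and $w^{n/2}\sqrt r=w^{-1/2}$. ■

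*Proof of Theorem 3.* Take
$$\sigma=c\,(w^{d-1}/\ln r)^{1/(d-4)},\qquad\theta=\sigma w .$$
Then $\theta\ge18\sigma^2$, and (12) holds because $\bar rw\sigma^{d-4}$ is small. Lemmas 7 and 8, together with (13), give
$$\frac{\sigma^2}8\le\frac{C\|e\|_2}{\sqrt w}+\frac{C\|e\|_2^2}{\sigma^2w}.$$
Thus $\|e\|_2^2\ge c\sigma^4w=w^{5+12/(d-4)+o(1)}$. ■

*Proof of Theorem 4.* Take
$$\theta=2\max\{\|e\|_\infty,r^{-2/(d-3)}\},\qquad\sigma=c\,(\theta r\ln r)^{-1/(d-5)} .$$
Then (12) holds, $\theta\ge18\sigma^2$, and $\sigma=r^{-1/(d-3)-o(1)}$. On the support of $\psi_\sigma(Q)$ we have $G\le\theta$, so $G_\theta=G$ there. Lemmas 7 and 8 give $\|e\|_2\ge c\sigma^2\sqrt w$, which is the case $p=2$. The case $p=1$ follows from $\|e\|_1\ge\|e\|_2^2/\|e\|_\infty$. ■

### E. Proof of Corollary 1

Part 1 follows from Theorems 1 and 2. The upper bound in Part 2 is Theorem 1 with $\gamma=2$. The matching lower bound is a standard width argument (see [19] for stronger results of this kind), which we include for completeness.

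Divide $[0,1]^d$ into $M=N^d$ cubes, indexed by $z\in\{0,\dots,N-1\}^d$. Let $0\le\vartheta\le1$ be smooth, supported in $(0,1)^d$, and equal to 1 on a fixed subcube. For each $\epsilon\in\{-1,1\}^M$, take the feature
$$c2^{-M}N^{-4}\Big(1+\sum_z\epsilon_z\vartheta(Nu-z)\Big).$$
These features define a member of $\mathcal F_1(d,4)$.

Fix $y$ in the subcube, and evaluate a rank-$r$ reconstruction at the $M$ points $(z+y)/N$. After dividing by $c2^{-M}N^{-4}$ and subtracting 1, we are approximating every $\epsilon$ from one subspace of dimension at most $r+1$.

By Sauer's lemma, this subspace has at most $(3M/(r+1))^{r+1}$ sign patterns. By Hoeffding's inequality, each pattern is within Hamming distance $M/4$ of at most a fraction $\exp(-M/8)$ of the vectors $\epsilon$. Choose $M\asymp r$ with $M/r$ large enough. Then half of the vectors have Manhattan error at least $M/4$. Integration over $y$ gives $\mathcal E_1(r)\ge cN^{-4}\ge c'r^{-4/d}$. ■

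## VI. CONCLUSIONS

On smooth manifolds of large intrinsic dimensionality $d$, the quantization exponents $1/d$ and $2/d$ can be raised to $(3+\Theta(1/d))/d$ for MahNMF and $(5+\Theta(1/d))/d$ for NMF. No amount of additional smoothness raises them further, because the obstruction already occurs for quadratic features.

For $d\ge9$, we determined the entrywise exponent exactly, as well as the best Manhattan and Euclidean exponents compatible with it. We have not determined whether giving up entrywise accuracy permits the small further gains left open in Table I. The exact saturation exponents for $2\le d\le8$ also remain open.

## APPENDIX
## PROOF OF LEMMA 3

If $d\le7$, then $|\mathcal D|\le B^6=B^2D^2$ and there is nothing to prove. Assume $d\ge8$, so that $B^{n-2}/\Gamma\le B^2D^2$.

We first show, by a classical fourth-moment argument, that uniformly in $\eta$ and $x$,
$$\#\{a\in\mathcal D:\ \big||a|^2-2\eta\cdot a-x\big|\le C\}\le B^{n-2+o(1)}.\tag{14}$$
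Fix all but four coordinates of $a$, and put
$$S_i(\xi)=\sum_{k=0}^{B-1}\exp\big(2\pi\mathrm i\,\xi(k^2-2\eta_ik)\big).$$
Majorize the indicator in (14) by a multiple of the Gaussian $\exp(-\pi(\cdot)^2)$. By Fourier inversion and Hölder's inequality, the number of choices for the four free coordinates is at most a constant times the largest of the quantities
$$\int\exp(-\pi\xi^2)|S_i(\xi)|^4\,d\xi=\sum_{l,M}\nu(l,M)\exp\big(-\pi(M-2\eta_il)^2\big).$$
Here $\nu(l,M)$ counts the solutions in $\{0,\dots,B-1\}^4$ of
$$k_1+k_2-k_3-k_4=l,\qquad k_1^2+k_2^2-k_3^2-k_4^2=M .$$
Eliminating $k_4$ gives
$$2(k_1-k_3-l)(k_2-k_3-l)=l(2k_3+l)-M .$$
For fixed $k_3$, the divisor bound gives $B^{o(1)}$ solutions if the right side is nonzero. Otherwise there are $\mathcal O(B)$ solutions. When $l\ne0$, the right side vanishes for at most one $k_3$. Hence $\nu(l,M)\le B^{1+o(1)}$ for $l\ne0$, and $\nu(0,M)=\mathcal O(B^2)$. Summing over $M$ and $|l|\le2B$ proves (14).

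Now choose the values $\omega(a)-|a|^2/2$ independently and uniformly in $[0,1]$. Fix $\eta$ and an interval of length $4/\Gamma$. The number of digits with $\omega(a)-\eta\cdot a$ in this interval is a sum of independent indicators. By (14), its mean is at most $b^{o(1)}B^2D^2$. By Chernoff's inequality, it satisfies a bound of the same form except with probability $2^{-B}$.

Take a union bound over $\eta$ in a grid of mesh $1/(nB\Gamma)$ in $[-2B,2B]^n$, and over the intervals with endpoints in $\mathbb Z/\Gamma$ that meet the possible range. There are polynomially many choices in $B$, so some $\omega$ satisfies all the bounds. Rounding an arbitrary $\eta$ to the grid changes $\eta\cdot a$ by at most $1/\Gamma$, which completes the proof. ■
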